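\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{Random Projections for Support Vector Machines\\ Are Nearly Optimal on Every Dataset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be any matrix of $n$ data points and let $\gamma>0$. Suppose that some map of the points into $\R^m$ nearly preserves every soft margin of size at least $\gamma$ that a support vector machine can attain on them. The map may be nonlinear and tailored to $X$. We prove that an oblivious random projection into $O(\eps^{-2}(m(\log\log n)^3+\log n))$ dimensions then preserves all these margins to relative error $\eps$, and enlarges the minimum enclosing ball by a factor of at most $1+\eps$. Thus, on every dataset, random projection almost matches the best reduction designed for that dataset. The same holds for regression. This answers the question of Paul, Boutsidis, Magdon-Ismail and Drineas on approximately low-rank data, and needs no assumption on the rank, the spectrum or the radius. We also show that the gap widens to a logarithmic factor if only hard margins must be preserved, and that neither principal component analysis nor sparse hashing has a comparable guarantee.
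\end{abstract}

\section{Introduction}

A support vector machine (SVM) learns from labelled points $x_1,\dots,x_n\in\R^d$ by seeking a hyperplane of large margin, with a linear penalty for each point that violates the margin. If the points lie in a ball of radius $B$ and the margin is $\gamma$, the classical bounds on its out-of-sample error are governed by $B^2/\gamma^2$ \cite{Vap}. When $d$ is large, it is attractive to first multiply the data by a random $d\times r$ matrix with $r\ll d$. Such a matrix is \emph{oblivious}: it is chosen without looking at the data.

Paul, Boutsidis, Magdon-Ismail and Drineas \cite{PBMD} proved that the margin and the radius survive this step when $r$ is somewhat larger than the rank of the data. In their experiments, much smaller values of $r$ than predicted worked well. They asked whether the theory extends to data of approximately low rank. They also compared random projections with principal component analysis (PCA), but only empirically.

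Both issues are part of one question. \emph{On a given dataset, how many more dimensions does an oblivious projection need than the best reduction designed for that dataset?} We show that it needs very few more. Whatever structure allows the margins of a dataset to be preserved in low dimension, a random projection exploits that structure almost fully.

\subsection{Notation and SVM Basics}

The matrix $X\in\R^{n\times d}$ has rows $x_i^T$ and rank $\rho$, and $n\ge16$. We write $\norm{\cdot}$ for the Euclidean norm, $\B_p$ for the unit $\ell_p$ ball and $\one$ for the all-ones vector. A \emph{flat} is an affine subspace, and sums of sets are Minkowski sums. Logarithms are natural. The letter $c$ denotes a sufficiently large absolute constant, which may change between occurrences, and $u\lesssim v$ means $u\le cv$. The radius of the smallest ball containing the rows is $B$.

\subsubsection{SVM Classification}

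A \emph{training set} consists of a subset $I$ of the rows, labels $y_i\in\{-1,+1\}$ taking both values, and costs $C_i\in(0,\infty]$ for $i\in I$. The usual SVM has equal costs, and repeating an example multiplies its cost. In terms of the signed multipliers $a_i=y_i\alpha_i$, the dual problem is
\begin{equation}\label{eq:svm}
Z=\sup\Big\{\norm{a}_1-\tfrac12\norm{X^Ta}^2:\ \one^Ta=0,\ \ 0\le y_ia_i\le C_i\ (i\in I),\ \ a_i=0\ (i\notin I)\Big\}.
\end{equation}
The \emph{soft margin} is $\gamma^*=(2Z)^{-1/2}$. By duality, $2Z=\norm{w^*}^2+2\sum_iC_i\xi_i^*$, where $w^*$ is the optimal weight vector and the $\xi_i^*$ are the slacks. So $\gamma^*$ is the geometric margin $1/\norm{w^*}$ whenever no slack is used. The argument of \cite{PBMD} also proceeds by comparing values of $Z$. When all costs are infinite we call $\gamma^*$ the \emph{hard margin}; it is positive exactly when the two classes are strictly separable.

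A set of points is \emph{$\gamma$-shattered} if every labelling of it that uses both labels has hard margin at least $\gamma$. Let $h_\gamma\ge1$ be the largest size of a $\gamma$-shattered set of rows. This is the VC-dimension of $\gamma$-fat separators on the data.

\subsubsection{SVM Regression}

For real targets $y_i$ and a tube of half-width $\theta$, the regression problem is
\[
P(\theta)=\min_{w,b}\ \tfrac12\norm{w}^2+C\sum_i\big(|y_i-w^Tx_i-b|-\theta\big)_+ .
\]

\subsection{Dimension Reduction}

A \emph{reduction} of $X$ to $m\ge0$ dimensions is any matrix $\Phi\in\R^{n\times m}$; its $i$th row replaces $x_i$. A tilde marks quantities computed from the reduced data, such as $\tilde Z$, $\tilde\gamma^*$ and $\tilde B$. A random projection is the reduction $\Phi=XR$, with $R\in\R^{d\times r}$ as in Section~\ref{sec:matrices}. We measure it against all other reductions.

\begin{definition}
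The \emph{optimal dimension} $m_\gamma$ of $X$ is the least $m$ for which some reduction to $m$ dimensions satisfies
\begin{equation}\label{eq:bench}
\tilde\gamma^{*2}\ge\tfrac{9}{10}\,\gamma^{*2}\qquad\text{for every training set with }\gamma^*\ge\gamma .
\end{equation}
\end{definition}

Condition \eqref{eq:bench} is the margin guarantee of \cite{PBMD}, at constant accuracy and only for margins of at least $\gamma$. As there, one reduction must serve all labellings. Nothing else is required. The reduction may be nonlinear, may depend on $X$ and $\gamma$, may take unlimited time to compute, and may inflate the radius arbitrarily. Clearly $m_\gamma\le\rho$.

\subsection{Our Contribution}

Our main theorem replaces the rank by the optimal dimension.

\begin{theorem}\label{thm:main}
Let $X$ be arbitrary, $\gamma>0$ and $\eps,\delta\in(0,1/2]$. Let $R\in\R^{d\times r}$ be a random Gaussian or sign matrix with
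\begin{equation}\label{eq:r}
r\ge c\,\eps^{-2}\Big(m_\gamma(\log\log n)^3+\log\frac n\delta\Big).
\end{equation}
With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item[(i)] Every training set with $\gamma^*\ge\gamma$ has $(1-\eps)\gamma^{*2}\le\tilde\gamma^{*2}\le(1+\eps)\gamma^{*2}$.
\item[(ii)] $\tilde B^2\le(1+\eps)B^2$. Hence each of these training sets has
$\dfrac{\tilde B^2}{\tilde\gamma^{*2}}\le\dfrac{1+\eps}{1-\eps}\cdot\dfrac{B^2}{\gamma^{*2}}$.
\item[(iii)] For every $w\in\R^d$ there are $\tilde w\in\R^r$ and $\tilde b\in\R$ with
\[
\norm{\tilde w}\le(1+\eps)\norm w,\qquad \norm{Xw-XR\tilde w-\tilde b\one}_\infty\le\eps\gamma\norm w .
\]
\end{enumerate}
The same is true of the randomized Hadamard transform if the right side of \eqref{eq:r} is multiplied by $\log^4d\cdot\log^2(1/(\eps\delta))$.
\end{theorem}

By definition, no reduction achieves (i) with $\eps=1/10$ in fewer than $m_\gamma$ dimensions. At this accuracy, random projection is therefore optimal on every dataset, up to a factor $O((\log\log n)^3)$ and an additive $O(\log n)$. Theorem~\ref{thm:reg} gives the corresponding statement for regression.

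One could ask even less of the competing reduction, namely that it preserve hard margins only. The loss is then logarithmic.

\begin{theorem}\label{thm:vc}
The conclusions of Theorem~\ref{thm:main} also hold with \eqref{eq:r} replaced by
\[
r\ge c\,\eps^{-2}\Big(h_\gamma\log\frac{en}{h_\gamma}+\log\frac1\delta\Big).
\]
Any reduction that keeps every training set of hard margin at least $\gamma$ strictly separable needs at least $h_\gamma-1$ dimensions.
\end{theorem}

Section~\ref{sec:compare} shows that this logarithmic gap is attained. It also gives datasets on which random projection needs $O(\log n)$ dimensions, while PCA or CountSketch needs polynomially many.

The heart of Theorem~\ref{thm:main} is a lower bound on $m_\gamma$ that is valid for every $X$. A reduction to few dimensions makes the two class centroids coincide for many training sets. If it satisfies \eqref{eq:bench}, these centroids were already close in the original space, once a tenth of the weight is discarded. This gives a small cover of the convex hull of the data. We then convert the cover, in $O(\log\log n)$ rounds of averaging, into a bound on the Gaussian width that controls random projections.

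\subsection{Prior work}

The closest work is \cite{PBMD}, which takes $r=\rho/\eps^2$ up to logarithmic factors. Kapralov, Potluru and Woodruff \cite{KPW} made its margin guarantee two-sided. A second line of work \cite{AV,BBV} uses the Johnson--Lindenstrauss lemma and takes $r$ of order $(B/\gamma)^2\log n$. Guarantees in terms of stable rank are also available \cite{CNW}. Each of these parameters can be far larger than $m_\gamma$. Points in a plane can have arbitrarily large $B/\gamma$. The identity matrix has rank and stable rank $n$, although $m_\gamma=O(\log n)$ for constant $\gamma$.

Gordon \cite{Gor} showed that Gaussian width controls random projections, and Bandeira, Mixon and Recht \cite{BMR} applied this to separability. These results do not compare random projections with other reductions. The known optimality theorems for the Johnson--Lindenstrauss lemma \cite{LN,Jain} concern worst-case point sets. Our Lemma~\ref{lem:cover} is an encoding argument in the spirit of \cite{LN}, but applies to an arbitrary dataset. In convex geometry, random and best sections of a body have been compared when the codimension is proportional to the dimension \cite{LPT}, and for $\ell_p$-ellipsoids \cite{HPS,GLTV}. We know of no earlier result showing that random projection preserves margins in nearly optimal dimension on every dataset.

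Several of our tools come from elsewhere. Splitting the data into a few large directions and a bounded remainder underlies the margin-adapted dimension of Sabato, Srebro and Tishby \cite{SST}. It also underlies the estimator of Zhang \cite{Zha}, which is minimax within a logarithmic factor for every design matrix. Lemma~\ref{lem:flat} is a variant of the argument of Bourgain and Tzafriri \cite{BT} on which Zhang relies. Lemma~\ref{lem:sample} uses Maurey's sampling method, as in Bellec \cite{Bel}. These ideas suffice for Theorem~\ref{thm:vc}, but not for Theorem~\ref{thm:main}.

Finally, Milman and Szarek \cite{MS} bounded the localized width of a polytope with few vertices by its Euclidean covering number, losing the cube of the logarithm of its radius. Lemma~\ref{lem:merge} is a statement of this type for a covering body that is not a ball. Its proof follows the merge-and-reduce pattern familiar from coreset constructions.

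\section{Random Projection Matrices}\label{sec:matrices}

A \emph{Gaussian} matrix $R\in\R^{d\times r}$ has independent $N(0,1/r)$ entries. A \emph{sign} matrix has independent uniform entries $\pm1/\sqrt r$. The \emph{randomized Hadamard transform} is $R=\sqrt{d/r}\,DHS$. Here $D$ is a diagonal matrix of random signs, $H$ is the normalized Hadamard matrix, and $S$ samples $r$ columns uniformly with replacement. We pad $d$ to a power of two with $d\ge2$. This transform is applied to $X$ in time $O(nd\log d+nr)$.

The \emph{Gaussian width} of a bounded set $T\subset\R^d$ is $\omega(T)=\E\sup_{z\in T}|g^Tz|$, where $g$ is a standard Gaussian vector. It is subadditive under sums of sets and unchanged by taking convex hulls. For finite $T$,
\begin{equation}\label{eq:finite}
\omega(T)\le\max_{z\in T}\norm z\cdot\sqrt{2\log(2|T|)} .
\end{equation}

\begin{lemma}\label{lem:dev}
Let $T\subset t\B_2$ and $\eps,\delta\in(0,1/2]$. If $R$ is a Gaussian or sign matrix with $r\ge c\eps^{-2}(\omega(T)^2/t^2+\log(1/\delta))$, then with probability at least $1-\delta$,
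\[
\sup_{z\in T}\big|\norm{R^Tz}-\norm z\big|\le\eps t .
\]
For the Hadamard transform this holds if $r\ge c\eps^{-2}(\omega(T)^2/t^2+1)\log^4d\cdot\log^2(1/(\eps\delta))$.
\end{lemma}

\begin{proof}
By the matrix deviation inequality \cite{LMPV}, for Gaussian and sign matrices the supremum is at most $c(\omega(T)+ut)/\sqrt r$ with probability at least $1-2e^{-u^2}$. This gives the first claim.

For the second we use \cite[Theorem 3.3]{ORS}: if the largest norm in $T'$ is $t'$ and $\eta\in(0,1)$, then $\sup_{z\in T'}|\norm{R^Tz}^2-\norm z^2|\le\eta t'^2$ with probability at least $1-2e^{-u}$, provided that
\[
r\ge c(1+u)^2\eta^{-2}\max\{1,\omega(T')^2/t'^2\}\log^4d .
\]
For each $j\ge0$ with $t_j:=2^{-j}t\ge\eps t$, apply this to $T'=(T\cap t_j\B_2)\cup\{t_je_1\}$, whose width is at most $\omega(T)+t_j$, with $\eta=\eps t/(2t_j)$. After a union bound, squared norms in $T\cap t_j\B_2$ change by at most $\eps tt_j/2$ for all these $j$. If $t_j/2<\norm z\le t_j$, dividing by $\norm z$ gives the claim. Every other $z$ belongs to the last set, where $t_j<2\eps t$. Its squared norm changes by at most $\eps^2t^2$, so its norm changes by at most $\eps t$.
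\end{proof}

The set relevant to the SVM is
\[
T_\gamma=\{X^Ta:\ \one^Ta=0,\ \norm a_1\le1,\ \norm{X^Ta}\le\gamma\}.
\]
Put $M(a)=\max\{\norm{X^Ta},\gamma\norm a_1\}$. By homogeneity, the conclusion of Lemma~\ref{lem:dev} for $T=T_\gamma$ and $t=\gamma$ says that
\begin{equation}\label{eq:emb}
\big|\norm{R^TX^Ta}-\norm{X^Ta}\big|\le\eps M(a)\qquad\text{whenever }\one^Ta=0 .
\end{equation}
This property takes the place of the subspace embedding in \cite{PBMD}.

One bound on the width is immediate. If all rows lie within distance $\tau$ of a $k$-dimensional flat, split $X^Ta$ into its components along and across the flat. Then \eqref{eq:finite} gives
\begin{equation}\label{eq:easy}
\omega(T_\gamma)\le\gamma\sqrt k+\tau\sqrt{2\log(2n)} .
\end{equation}
With the results below, this covers the simplest notion of approximately low rank. It contains both the rank bound ($\tau=0$) and the radius bound ($k=0$).

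\section{The SVM is preserved in nearly optimal dimension}

We first bound $\omega(T_\gamma)$ through five lemmas, and then derive the guarantees for the margin, the radius and regression. Throughout, $h=h_\gamma$.

\begin{lemma}\label{lem:flat}
All rows lie within distance $\gamma\sqrt{6h}$ of some flat of dimension at most $2h-1$.
\end{lemma}

\begin{proof}
Let $q=2h+1$. We may assume that some $q$ rows are affinely independent. Choose $q$ rows spanning a simplex of maximal volume. Let $\tau_j$ be the distance from its $j$th vertex to the affine hull of the other vertices. By maximality, every row is within $\tau_j$ of this hull, which has dimension $2h-1$. So it suffices to show that some $\tau_j\le\gamma\sqrt{6h}$.

Suppose not. For each $j$ there is an affine function that equals $1$ at vertex $j$, vanishes at the other vertices, and has a gradient $v_j$ of norm $1/\tau_j$. For uniform $y\in\{-1,1\}^q$,
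\[
\E\Big\|\sum_jy_jv_j\Big\|^2=\sum_j\tau_j^{-2}<\frac q{6h\gamma^2}\le\frac1{2\gamma^2}.
\]
So more than half of all $y$ have $\norm{\sum_jy_jv_j}\le1/\gamma$. Each such $y$ is interpolated on the vertices by an affine function whose gradient has norm at most $1/\gamma$. Since $2^{q-1}=\sum_{i\le h}\binom qi$, the Sauer--Shelah lemma gives $h+1$ vertices on which these vectors $y$ take all sign patterns. Those vertices are $\gamma$-shattered, a contradiction.
\end{proof}

Translating the data changes neither $T_\gamma$ nor any margin, so we take this flat to be a linear subspace $V$. Let $t_i$ be the component of $x_i$ orthogonal to $V$, so that $\norm{t_i}^2\le6h\gamma^2$. Let
\[
K=\Big\{\sum_ia_it_i:\ \norm a_1\le1\Big\}.
\]
Let $K_s\subset K$ be the set of averages of $s$ vectors from $\{0,\pm t_1,\dots,\pm t_n\}$, with repetition allowed.

\begin{lemma}\label{lem:sample}
Let $s\ge h$, and suppose that $K_s\subset F+A$ with $F$ finite and $A$ bounded. Then
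\[
\omega(T_\gamma)\lesssim\omega(A)+\gamma\sqrt{h+\log|F|}.
\]
\end{lemma}

\begin{proof}
For $j\ge0$ let $D_j=2^j\gamma$ and $S_j=K_s\cap D_j\B_2$. Consider a nonempty piece $S_j\cap(p+A)$ with $p\in F$. Subtracting one of its points moves it into $A-A$, so its width is at most $D_j+2\omega(A)$. The supremum of $|g^Tz|$ over the piece is a $D_j$-Lipschitz function of $g$. Gaussian concentration, applied to the maximum over the pieces, gives
\begin{equation}\label{eq:shell}
\omega(S_j)\le2\omega(A)+D_j\big(1+\sqrt{2\log|F|}\big).
\end{equation}

Now let $X^Ta\in T_\gamma$ with $\norm a_1\le1$. Its component in $V$ has norm at most $\gamma$, so these components contribute at most $\gamma\sqrt{2h}$ to the width. The other component is $z=\sum_ia_it_i$, and $\norm z\le\gamma$. Draw a vector that equals $\sign(a_i)t_i$ with probability $|a_i|$, and equals $0$ with the remaining probability. Let $\zeta\in K_s$ be the average of $s$ independent draws. Then
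\[
\E\zeta=z,\qquad \E\norm\zeta^2\le\gamma^2+6h\gamma^2/s\le7\gamma^2 .
\]
By Markov's inequality, $j$ is the least index with $\zeta\in S_j$ with probability at most $28\cdot4^{-j}$. Hence, for every $g$,
\[
|g^Tz|\le\E_\zeta|g^T\zeta|\le\sum_{j\ge0}28\cdot4^{-j}\sup_{u\in S_j}|g^Tu| .
\]
The right side does not depend on $a$. Take its expectation over $g$ and use \eqref{eq:shell}.
\end{proof}

We now bring in the optimal reduction. Let $\Phi$ have $m_\gamma$ columns and satisfy \eqref{eq:bench}. Put $m=m_\gamma+1$ and $U=[\one\ \ \Phi]\in\R^{n\times m}$. The next lemma contains all that we use about $\Phi$.

\begin{lemma}\label{lem:split}
We have $h\le m$. Moreover, for every $a$ with $U^Ta=0$ there is a vector $a'$ with
\[
\one^Ta'=0,\qquad\norm{X^Ta'}\le\gamma\norm a_1,\qquad\norm{a-a'}_1\le\tfrac1{10}\norm a_1 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:bench}, every labelling of a $\gamma$-shattered set remains strictly separable in $\R^{m_\gamma}$. Radon's theorem gives $h\le m_\gamma+1$.

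For the second claim we may assume $a\ne0$, and by scaling that $\norm a_1=1/(2\gamma^2)$. Form the training set on the support of $a$ with labels $y_i=\sign(a_i)$ and costs $C_i=|a_i|$. Both labels occur because $\one^Ta=0$. Every feasible vector has $\ell_1$ norm at most $\norm a_1$. Thus $Z\le1/(2\gamma^2)$, that is, $\gamma^*\ge\gamma$. The vector $a$ is feasible and $\Phi^Ta=0$, so $\tilde Z=\norm a_1$. Now \eqref{eq:bench} gives $Z\ge\frac9{10}\norm a_1$.

Let $a'$ attain $Z$. Feasibility gives $\one^Ta'=0$ and $\norm{a-a'}_1=\norm a_1-\norm{a'}_1$. Therefore
\[
\norm{a-a'}_1+\tfrac12\norm{X^Ta'}^2=\norm a_1-Z\le\tfrac1{10}\norm a_1 .
\]
This bounds $\norm{a-a'}_1$ as claimed, and gives $\norm{X^Ta'}^2\le\frac15\norm a_1=\frac25\gamma^2\norm a_1^2$.
\end{proof}

\begin{lemma}\label{lem:cover}
For every integer $\ell\ge1$ there is a set $F\subset K$ with $|F|\le11^{m\ell}$ and
\[
K\subset F+12\gamma\B_2+2^{1-\ell}K .
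\]
\end{lemma}

\begin{proof}
The set $U^T\B_1$ is symmetric, convex and of dimension at most $m$. By the standard volume bound, there is a set $N\subset\B_1$ with $|N|\le11^m$ and $U^T\B_1\subset U^TN+\frac15U^T\B_1$. So each $u\in\B_1$ can be written as $u=p+\frac15v+a$, where $p\in N$, $v\in\B_1$, $U^Ta=0$ and $\norm a_1\le3$.

Take $a'$ from Lemma~\ref{lem:split}. The vector $\sum_ia_i't_i$ is an orthogonal projection of $X^Ta'$, so its norm is at most $3\gamma$. Also $\norm{\frac15v+a-a'}_1\le\frac15+\frac3{10}=\frac12$. With $N'=\{\sum_ip_it_i:p\in N\}$, we have shown that
\[
K\subset N'+3\gamma\B_2+\tfrac12K .
\]
Applying this inclusion $\ell$ times covers $K$ by at most $11^{m\ell}$ translates of the symmetric convex set $G=6\gamma\B_2+2^{-\ell}K$. Let $F$ contain one point of $K$ from each translate that meets $K$. Then $K\subset F+2G$.
\end{proof}

This cover does not yet bound the width, because the ball $12\gamma\B_2$ has width about $\gamma\sqrt d$. The remedy is to round only points that come from a small finite set, so that the rounding errors also come from a small finite set.

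\begin{lemma}\label{lem:merge}
$\omega(T_\gamma)^2\lesssim\gamma^2\big(m_\gamma(\log\log n)^3+\log n\big)$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil\log_2\log n\rceil$, $k=\lceil m/2^\ell\rceil$ and $s=k2^\ell$. Then
\begin{equation}\label{eq:par}
s\ge m\ge h,\qquad\log n\le2^\ell,\qquad k\log n\le m+\log n .
\end{equation}
Take $F$ from Lemma~\ref{lem:cover}. For each $x\in K$ fix $\pi(x)\in F$ and $e(x)\in12\gamma\B_2$ such that $x-\pi(x)-e(x)\in2^{1-\ell}K$. Since $F\subset K$ and $K$ is convex, we may define
\[
E_0=\{e(x):x\in K_k\},\qquad E_1=\Big\{e\Big(\frac{p+p'}2\Big):p,p'\in F\Big\}.
\]
These sets have at most $(2n+1)^k$ and $11^{2m\ell}$ elements, respectively.

Let $\zeta\in K_s$. It is the mean of $2^\ell$ points of $K_k$, which we place at the leaves of a complete binary tree of height $\ell$. Give the leaf holding $x$ the label $\pi(x)$. Working upwards, give a node whose children have labels $p,p'$ the label $\pi((p+p')/2)$. Let $\bar p_j$ be the mean of the labels at height $j$. Averaging over the nodes of each level gives
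\[
\zeta-\bar p_0\in\conv E_0+2^{1-\ell}K,\qquad
\bar p_{j-1}-\bar p_j\in\conv E_1+2^{1-\ell}K\quad(1\le j\le\ell).
\]
The label $\bar p_\ell$ of the root lies in $F$. Summing these relations shows that $K_s\subset F+A$, where
\[
A=\conv E_0+\ell\conv E_1+(\ell+1)2^{1-\ell}K .
\]
Recall that $K$ is the convex hull of the vectors $\pm t_i$. By \eqref{eq:finite} and \eqref{eq:par},
\begin{align*}
\omega(A)&\lesssim\gamma\sqrt{k\log n}+\ell\gamma\sqrt{m\ell}+(\ell+1)2^{-\ell}\gamma\sqrt{h\log n}\\
&\lesssim\gamma\sqrt{m+\log n}+\gamma\sqrt{m\ell^3}+(\ell+1)2^{-\ell/2}\gamma\sqrt m
\ \lesssim\ \gamma\sqrt{m\ell^3+\log n}.
\end{align*}
Since $h+\log|F|\lesssim m\ell$, Lemma~\ref{lem:sample} gives the same bound for $\omega(T_\gamma)$. Finally, $m=m_\gamma+1$, $\ell\lesssim\log\log n$ and $\ell^3\lesssim\log n$.
\end{proof}

We turn to the margin. The following statement is deterministic.

\begin{theorem}\label{thm:margin}
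Suppose that $R$ satisfies \eqref{eq:emb} with $\eps\le1/20$. Then every training set with $\gamma^*\ge\gamma$ has
\[
(1-6\eps)\gamma^{*2}\le\tilde\gamma^{*2}\le(1+6\eps)\gamma^{*2}.
\]
\end{theorem}

\begin{proof}
Let $f$ and $\tilde f$ be the objectives of \eqref{eq:svm} for $X$ and $XR$. The two problems have the same feasible set. On it, \eqref{eq:emb} gives $|f(a)-\tilde f(a)|\le\frac32\eps M(a)^2$. The hypothesis $\gamma^*\ge\gamma$ means that $2\gamma^2Z\le1$.

Let $0<v<Z$. Take a feasible $a_0$ with $f(a_0)\ge v$, and let $a=\lambda a_0$ for the least $\lambda\in(0,1]$ with $f(\lambda a_0)=v$. Then $a$ is feasible. The derivative of $f(\lambda a_0)$ at this $\lambda$ is nonnegative, so $\norm{X^Ta}^2\le\norm a_1$. Together with $f(a)=v$, this gives
\[
\norm{X^Ta}^2\le\norm a_1\le2v .
\]
Hence $M(a)^2\le\max\{2v,4\gamma^2v^2\}=2v$ and $\tilde Z\ge\tilde f(a)\ge(1-3\eps)v$. Thus $\tilde Z\ge(1-3\eps)Z$.

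Now let $0<v<\min\{\tilde Z,2Z\}$. The same scaling gives a feasible $a$ with $\tilde f(a)=v$ and $\norm{R^TX^Ta}^2\le\norm a_1\le2v$. If $M(a)=\gamma\norm a_1$, then $M(a)^2\le4\gamma^2v^2\le4v$. If $M(a)=\norm{X^Ta}$, then \eqref{eq:emb} gives $M(a)^2\le2v/(1-\eps)^2\le4v$. In both cases $Z\ge f(a)\ge(1-6\eps)v$. So $\min\{\tilde Z,2Z\}\le Z/(1-6\eps)<2Z$, which forces $\tilde Z\le Z/(1-6\eps)$.

The claim follows because $\tilde\gamma^{*2}/\gamma^{*2}=Z/\tilde Z$ and $1/(1-3\eps)\le1+6\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=\eps/10$, and let $x_B$ be the center of the minimum enclosing ball. Apply Lemma~\ref{lem:dev} twice, with accuracy $\eta$ and failure probability $\delta/2$: to $T_\gamma$ with $t=\gamma$, and to $\{x_i-x_B:i\le n\}$ with $t=B$. Lemma~\ref{lem:merge} and \eqref{eq:finite} show that $r$ is large enough for both.

The first application gives \eqref{eq:emb} with $\eta$ in place of $\eps$, so Theorem~\ref{thm:margin} gives (i). The second puts all projected points within $(1+\eta)B$ of $R^Tx_B$, which gives (ii).

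For (iii), let $\norm w=1$ and consider the closed convex set
\[
\mathcal C=(1-\eta)^{-1}\big(XR\,\B_2+\eta\gamma\B_\infty\big)+\R\one .
\]
If $Xw\notin\mathcal C$, there is a vector $a$ with $a^TXw>\sup_{u\in\mathcal C}a^Tu$. This forces $\one^Ta=0$ and
\[
(1-\eta)\norm{X^Ta}>\norm{R^TX^Ta}+\eta\gamma\norm a_1,
\]
which contradicts \eqref{eq:emb}. So $Xw\in\mathcal C$, and (iii) follows.
\end{proof}

Lemma~\ref{lem:dev} and Theorem~\ref{thm:margin} also produce a reduction satisfying \eqref{eq:bench} in $O(1+\omega(T_\gamma)^2/\gamma^2)$ dimensions. We have therefore nearly characterized the optimal dimension:
\[
m_\gamma\ \lesssim\ 1+\omega(T_\gamma)^2/\gamma^2\ \lesssim\ m_\gamma(\log\log n)^3+\log n .
\]
The width is the mean value of a convex program with a random objective, so it can be estimated by sampling.

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Use Lemma~\ref{lem:sample} with $s=h$, $F=K_h$ and $A=\{0\}$. Since $|K_h|\le\binom{2n+h}h\le(3en/h)^h$, we get $\omega(T_\gamma)^2\lesssim\gamma^2h\log(en/h)$. Also $h\log(en/h)\ge\log n$. The proof of Theorem~\ref{thm:main} now applies unchanged. The lower bound is Radon's theorem, as in Lemma~\ref{lem:split}.
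\end{proof}

Theorem~\ref{thm:vc} bounds the actual out-of-sample error, with no dependence on the radius. We adopt the convention that an SVM trained on a single class predicts that class.

\begin{corollary}
Suppose that a domain in $\R^d$ has no $\gamma$-shattered subset with more than $h\le n$ points. Draw $n$ examples independently from a distribution on this domain that is separable with margin $\gamma$. Project them by a Gaussian or sign matrix with $r=\lceil ch\log(en/h)\rceil$. Then the hard-margin SVM on the projected data has expected error $O\big(\frac hn\log\frac{en}h\big)$.
\end{corollary}

\begin{proof}
Draw $n+1$ examples. By Theorem~\ref{thm:vc}, they remain separable with probability at least $1-1/n$. Suppose that they do, and that both labels occur. Carath\'eodory's theorem for cones, applied to $(R^TX^Ta,\one^Ta,y^Ta)\in\R^{r+2}$, gives a dual optimum supported on at most $r+2$ examples. Deleting any other example leaves the unique optimal hyperplane unchanged. So there are at most $r+2$ leave-one-out errors; if only one label occurs, there are none. By exchangeability, the expected error is at most $(r+2)/(n+1)+1/n$.
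\end{proof}

Our last theorem concerns regression. Its second part shows that the dimension is also nearly optimal among reductions that are only required to preserve predictions.

\begin{theorem}\label{thm:reg}
\textup{(a)} Suppose that conclusion \textup{(iii)} of Theorem~\ref{thm:main} holds. Then every regression problem whose solution has $\gamma\norm{w^*}\le\theta$ satisfies $\tilde P((1+\eps)\theta)\le(1+\eps)^2P(\theta)$.

\textup{(b)} Let $\Phi\in\R^{n\times m'}$. Suppose that for every unit vector $w$ there are $\tilde w$ and $\tilde b$, of any size, with $\norm{Xw-\Phi\tilde w-\tilde b\one}_\infty\le\gamma/2$. Then Theorem~\ref{thm:main} holds with $m'$ in place of $m_\gamma$.
\end{theorem}

\begin{proof}
(a) Apply (iii) to $w^*$. Each prediction moves by at most $\eps\theta$, which the wider tube absorbs, and the norm grows by a factor of at most $1+\eps$.

(b) It suffices to verify Lemma~\ref{lem:split} for $U=[\one\ \ \Phi]$ and $m=m'+1$. If $U^Ta=0$, then $a^TXw\le\frac\gamma2\norm a_1$ for all unit $w$. So $\norm{X^Ta}\le\frac\gamma2\norm a_1$, and we can take $a'=a$. If such an $a\ne0$ were supported on a $\gamma$-shattered set, a separator for the labels $\sign(a_i)$ would give $\norm{X^Ta}\ge\gamma\norm a_1$, which is impossible. So the rows of $U$ indexed by a $\gamma$-shattered set are linearly independent, and $h\le m$.
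\end{proof}

\section{Comparison with Other Reductions}\label{sec:compare}

Three explicit datasets mark the limits of these results. We use the $\eps$-net theorem \cite{HW,BEHW} in the following form. For $p\in(0,1/2]$, a sample of at least $c\,rp^{-1}\log(1/p)$ independent points from a distribution on $\R^r$ meets every halfspace of measure at least $p$, with probability at least $9/10$.

\subsection{Hard Margins Alone}

Soft margins are essential in the definition of $m_\gamma$. Without them, the logarithm in Theorem~\ref{thm:vc} cannot be avoided.

\begin{proposition}
Let $k\ge1$ be an integer, $n\ge ck$, $X=I_n$ and $\gamma=1/(2\sqrt k)$. Then $h_\gamma=4k$, and some reduction to $4k$ dimensions decreases no hard margin of size at least $\gamma$. In contrast, with probability at least $1/2$, a Gaussian projection with $r\le c^{-1}k\log(n/k)$ makes one of these training sets inseparable.
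\end{proposition}

\begin{proof}
Classes of sizes $n_+$ and $n_-$ have hard margin $\frac12\sqrt{1/n_++1/n_-}$. This gives $h_\gamma=4k$. It also shows that if the margin is at least $\gamma$, then one class $J$ has at most $2k$ points. The polynomial $\prod_{j\in J}(u-j)^2-\frac12$ is negative on $J$ and positive at all other integers. So the reduction $x_i\mapsto\Lambda(i,i^2,\dots,i^{4k})$ separates all these training sets, and for large $\Lambda$ it decreases none of their margins.

Now label the first $k$ points $+1$ and the rest $-1$, which gives margin at least $\gamma$. After scaling, the projected points are independent standard Gaussian vectors. With probability at least $3/4$, the centroid of the first $k$ has norm at most $2\sqrt{r/k}$. Every halfspace containing such a point has measure at least $e^{-O(1+r/k)}$. The $\eps$-net theorem requires $ke^{O(1+r/k)}$ points to meet all these halfspaces, and this is at most $n-k$ when $c$ is large. So with probability at least $3/4-1/10$, every halfspace containing the positive class also contains a negative point.
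\end{proof}

\subsection{PCA vs Random Projections}

If PCA with $k$ components satisfies \eqref{eq:bench}, then $m_\gamma\le k$. By Theorem~\ref{thm:main}, a random projection does the same with $O(k(\log\log n)^3+\log n)$ dimensions.

There is no converse. Take $e_1$ with label $+1$, and the points $\pm2e_i$ for $2\le i\le d$ with label $-1$. Here $n=2d-1$, the hard margin is $1/2$, and $O(\log n)$ random dimensions suffice by \eqref{eq:easy}. The covariance matrix is diagonal, with variance below $1/n$ along $e_1$ and variance $8/n$ along each other axis. So PCA with fewer than $d$ components discards the direction $e_1$. The positive point then lands on the midpoint of two negative points.

\subsection{Sparse Embeddings}

The fourth construction in \cite{PBMD} is the sparse embedding of Clarkson and Woodruff \cite{CW}. Call $R$ an \emph{$s$-hashing matrix} if its rows $R_1,\dots,R_d$ are independent and identically distributed as follows. Each row has exactly $s$ nonzero entries, and each position is nonzero with probability $s/r$. Given their positions, these entries are independent and uniform on $\pm1/\sqrt s$. This class includes that construction, and CountSketch is the case $s=1$. For such matrices, the extension to approximately low rank fails.

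\begin{proposition}
Consider the $n=4(d-1)$ points $\frac yse_1\pm e_i$, for $2\le i\le d$ and $y=\pm1$, each labelled by its $y$. They have hard margin $1/s$ and lie within distance $1$ of a line. A sign matrix with $r=O(s^2\log n)$ preserves this margin to constant accuracy. But if $d\ge cr^2\log(2r)$, an $s$-hashing matrix makes the classes inseparable with probability at least $9/10$.
\end{proposition}

\begin{proof}
The weight vector $e_1$ attains margin $1/s$, and this is optimal because the points $\pm\frac1se_1+e_2$ have opposite labels. The claim on sign matrices follows from \eqref{eq:easy}, Lemma~\ref{lem:dev} and Theorem~\ref{thm:margin}.

Suppose that $(w,b)$ strictly separates the hashed classes. Then $w\ne0$ and $\frac1sw^TR_1-|w^TR_i|>|b|$ for all $i\ge2$. Since $w^TR_1\le\sqrt s\norm w_\infty$, none of $R_2,\dots,R_d$ lies in the halfspace
\[
\{z:\ w^Tz\ge\norm w_\infty/\sqrt s\}.
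\]
However, every halfspace of this form has measure at least $1/(4r)$. Indeed, with probability $s/(2r)$ a random row is nonzero and has the matching sign at a coordinate where $|w_j|$ is largest. Its other entries then contribute a nonnegative sum with probability at least $1/2$. By the $\eps$-net theorem, the rows $R_2,\dots,R_d$ meet all these halfspaces with probability at least $9/10$.
\end{proof}

\section{Conclusions and open problems}

On every dataset, Gaussian and sign projections preserve soft margins in nearly the smallest dimension that any reduction can achieve. The Hadamard transform does so up to further logarithmic factors. The question of approximately low rank from \cite{PBMD} thus has a positive answer for these three constructions, and a negative one for hashing with few nonzero entries per feature.

We leave two problems open. First, we do not know whether the factor $(\log\log n)^3$ in Theorem~\ref{thm:main} can be replaced by a constant. Second, our last example shows that, in dimension far below $\sqrt n$, hashing can require order $\sqrt{h_\gamma}$ nonzero entries per feature. It would be useful to know whether this many always suffice, up to logarithmic factors.

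\end{document}
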